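# How often can k-means be stable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Gouic and Paris derived, from an absolute margin condition, that the excess risk of a $k$-points quantizer is at least a constant $\sigma$ times its squared $L^2$ distance to the optimal one. We determine for how many values of $k$ a single distribution on $\mathbb R^d$ can satisfy this inequality. While the slope of the convexified optimal risk falls by half, the number of such values is at most of order $\sigma^{-\gamma}$, where $\gamma=1$ for $d=1$, $\gamma=d+1$ for $d\ge2$, and constants depend on $d$. Examples attain this order in every dimension. For a bounded distribution whose optimal risk decays at most polynomially, and for $\alpha<1/\gamma$, the best constant is below $k^{-\alpha}$ outside a set of density zero. The threshold $1/\gamma$ is sharp.

## 1 Introduction

A user of $k$-means rarely knows the number of clusters in advance. One common practice is to look for an elbow in the graph of the optimal risk. Another is to look for a value of $k$ at which the clustering is stable. Stability theorems, however, are usually stated for a fixed $k$, and do not say how often their conclusion can hold. This paper answers that question for the inequality of Le Gouic and Paris (2018), by showing that it forces an elbow.

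### 1.1 Quantization and the k-means scheme

Let $P$ be a probability measure on $\mathbb R^d$ with finite second moment. A quantizer is a Borel map $q:\mathbb R^d\to\mathbb R^d$ with finitely many values, and a codebook is a nonempty finite set $H$. Their risks are
$$R(q)=\int|x-q(x)|^2\,dP(x),\qquad R(H)=\int \operatorname{dist}(x,H)^2\,dP(x).$$
A nearest neighbor (NN) quantizer sends each point to a closest element of its image. Its fibers are called cells.

Let $R_k$ be the least risk achievable with at most $k$ values. The minimum is attained, and $R_k\to0$. For $k\le|\operatorname{supp}P|$, an optimal codebook has exactly $k$ points, each the centroid of its cell (Graf and Luschgy, 2000).

### 1.2 The optimal risk as a function of k

Let $\bar R$ be the greatest convex minorant of $(R_k)_{k\ge1}$. We call
$$z_k=\bar R_k-\bar R_{k+1}$$
the *price* of a center at level $k$. Prices are nonincreasing, and $z_k>0$ exactly when $k<|\operatorname{supp}P|$. By an elbow we mean a drop in the price.

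A codebook is *$z$-optimal* if it minimizes
$$\Lambda_z(H)=R(H)+z|H|,$$
the penalized criterion of Kulis and Jordan (2012). If $z_k>0$, there is a $z_k$-optimal codebook with at most $k$ points and another with at least $k+1$ points. They correspond to the endpoints of the maximal affine piece of $\bar R$ containing $[k,k+1]$.

### 1.3 Stability

Put $\mathbf F(q,q')^2=\int|q-q'|^2\,dP$.

**Definition 1.1.** For $k\le|\operatorname{supp}P|$, the *stability constant* $\sigma_k$ is the supremum of the $\sigma\in[0,1]$ such that some optimal $k$-points quantizer $q^\star$ satisfies
$$\sigma\,\mathbf F(q^\star,q)^2\le R(q)-R_k\tag{1.1}$$
for all $k$-points NN quantizers $q$. Requiring (1.1) for all quantizers with at most $k$ values defines a second constant $\underline\sigma_k\le\sigma_k$.

Le Gouic and Paris (2018, Theorem 2.3) obtain $\sigma_k\ge\lambda/(1+\lambda)$ from their absolute margin condition with parameter $\lambda$. Our upper bounds concern $\sigma_k$, so they limit this theorem and any variant of it with other hypotheses. Our examples bound $\underline\sigma_k$ from below.

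**Remark 1.2.** Let $X\sim P$, write $\|\cdot\|$ for the $L^2$ norm, and set $X_\lambda=X+\lambda(X-q^\star(X))$. The proof of Le Gouic and Paris rests on the identity
$$\|X_\lambda-q(X)\|^2-\|X_\lambda-q^\star(X)\|^2=(1+\lambda)(R(q)-R_k)-\lambda\mathbf F(q^\star,q)^2.$$
If $\underline\sigma_k>\lambda/(1+\lambda)$, it shows that $q^\star(X)$ is the only optimal quantization of $X_\lambda$. This gives the first clause of their condition, and its uniqueness clause along the segment from $X$ to $X_\lambda$. We do not claim uniqueness on a whole $L^2$ ball, which their definition also asks for.

Other sufficient conditions for stability at a fixed $k$ appear in Levrard (2015), Meilă and Zhang (2021) and Li and Cao (2026). The closest earlier link with the elbow is due to Ostrovsky et al. (2012). They relate the agreement of all low-cost clusterings to the condition $R_k\le\varepsilon^2R_{k-1}$, a large drop in the risk itself. Bhattacharyya, Kannan and Kumar (2020) exhibit data that are approximation-stable at two values of $k$. We know of no earlier bound on the number of $k$ satisfying (1.1).

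## 2 Stability results

The positive constants $c,C$, and those implicit in $\lesssim$ and $O(\cdot)$, depend only on $d$. We set
$$\gamma=1\ \text{ if }d=1,\qquad\gamma=d+1\ \text{ if }d\ge2.$$

### 2.1 Stability forces an elbow

**Theorem 2.1.** *Let $P$ be a probability measure on $\mathbb R^d$ with finite second moment. For all integers $1\le m<k\le|\operatorname{supp}P|$,*
$$\sigma_k\le C\Big(1-\frac{z_{k+m-1}}{z_{k-m}}+m^{-1/d}\Big).\tag{2.1}$$
*If $d=1$, the stronger bound $\sigma_k\le C(1-z_k/z_{k-1})$ holds.*

Thus the price must lose a fraction of order $\sigma_k$ within $O(\sigma_k^{-d})$ steps of $k$. Adding up these losses bounds the number of stable values.

**Corollary 2.2.** *Let $P$ be as in Theorem 2.1 and $0<\sigma\le1$.*

1. *For $1\le K<K'\le|\operatorname{supp}P|$,*
$$\#\{K\le k\le K':\sigma_k\ge\sigma\}\le C\sigma^{-\gamma}\Big(\sigma+\log\frac{z_K}{z_{K'-1}}\Big).$$
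2. *If $P$ is supported in the unit ball and $K<|\operatorname{supp}P|$,*
$$\#\{k\le K:\sigma_k\ge\sigma\}\le C\sigma^{-\gamma}\log(2/R_K).$$

For $P$ in the unit ball, a bound $\sigma_k\ge\sigma$ valid for every $k$ therefore forces $R_k\le2\exp(-c\sigma^\gamma k)$.

Say that $P$ has *polynomial risk* if $R_k\ge k^{-\beta}$ for some $\beta$ and all large $k$. This holds for every bounded $P$ with a nonzero absolutely continuous part, since $k^{2/d}R_k$ then has a positive limit (Graf and Luschgy, 2000, Theorem 6.2). If $P$ is bounded and has polynomial risk, a fixed absolute margin is possible for only logarithmically many $k\le K$. Moreover, taking $\sigma=K^{-\alpha}$ shows that
$$\{k:\sigma_k\ge k^{-\alpha}\}\text{ has density zero for every }\alpha<1/\gamma.\tag{2.2}$$

### 2.2 Optimality of the exponents

**Theorem 2.3.** *Let $d,L\ge1$ be integers and $N=L^\gamma$. There is a finitely supported $P$ on $\mathbb R^d$ such that*
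$$\underline\sigma_k\ge c/L\qquad\text{for all }2N\le k\le3N.$$
*The prices $z_{2N},\dots,z_{3N-1}$ lie within a factor $2$ of one another, and form $L$ runs of $N/L$ equal values.*

Hence the order $\sigma^{-\gamma}$ in the first part of Corollary 2.2 is attained. For $d\ge2$, taking $k$ in the middle of a run shows that the term $m^{-1/d}$ in (2.1) is also sharp.

On the line, the example consists of independent clusters that split at different prices. In higher dimension, $L^d$ clusters split at the same price, and light atoms placed between them dictate the order in which they do so.

**Theorem 2.4.** *For every $d\ge1$, there is a distribution in the unit ball of $\mathbb R^d$, with polynomial risk, for which $\{k:\underline\sigma_k\ge ck^{-1/\gamma}\}$ has upper density at least $1/3$.*

The threshold in (2.2) is thus exactly $1$ on the line and $1/(d+1)$ otherwise. We do not know whether a bounded distribution with polynomial risk can satisfy such a lower bound at every $k$.

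**Remark 2.5.** The examples keep their properties when embedded in a Hilbert space, since an orthogonal component of $q$ adds the same amount to $R(q)$ and to $\mathbf F^2$. In infinite dimension, no polynomial in $1/\sigma$ therefore bounds the number of stable values per halving of the price.

## 3 Proofs

### 3.1 Proof of Theorem 2.1

We splice a codebook with fewer than $k$ points and one with more, in two different ways. This gives two nearly optimal codebooks with about $k$ points, which stability forces to be close to each other.

Splicing along small separators comes from the analysis of local search (Bandyapadhyay and Varadarajan, 2016; Cohen-Addad, Klein and Mathieu, 2019; Friggstad, Rezapour and Salavatipour, 2019). Here its cost must depend on how much the two codebooks differ, and not on $k$.

Put $z=z_{k+m-1}$ and $z'=z_{k-m}=(1+\eta)z$. Since $\sigma_k\le1$, we may assume $z>0$ and $\eta\le1$. Choose a $z'$-optimal codebook $A^-$ with $|A^-|\le k-m$ and a $z$-optimal codebook $A^+$ with $|A^+|\ge k+m$.

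Suppose that (1.1) holds with $\sigma>0$. Let $B$ be the image of $q^\star$, and let $p_b$ be the masses of its cells. Then
$$\sigma\sum_{b\in B}p_b\operatorname{dist}(b,H)^2\le R(H)-R_k\qquad\text{whenever }|H|\le k.\tag{3.1}$$
For $|H|<k$, this is seen by completing $H$ with remote points.

Define the optimality gap of a codebook, and a local scale, by
$$g(H)=\frac1z\min_{y\in\{z,z'\}}\big(\Lambda_y(H)-\min\Lambda_y\big),\qquad\rho(x)=\min\{r>0:r^2P(\bar B(x,r))\ge z\}.$$
The function $\rho$ is positive and $1$-Lipschitz. It is a variant of the radius of Mettu and Plaxton (2003).

**Lemma 3.1.** *There is $\kappa=\kappa(d)\in(0,1]$ such that the following hold for every codebook $H$, with cell masses $p_h$ and gap $g=g(H)$.*

1. *For $J\subset H$, $\ \sum_{h\in J}p_h\rho(h)^2\lesssim z(|J|+g)$.*
2. *For $J\subsetneq H$, $\ R(H\setminus J)\le R(H)+2\sum_{h\in J}p_h\operatorname{dist}(h,H\setminus J)^2+zg$.*
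3. *All but $O(g)$ points $h\in H$ are* regular*, meaning that $p_h\rho(h)^2\ge z/16$ and $\operatorname{dist}(h,H\setminus\{h\})\ge\kappa\rho(h)$.*
4. *If $g=0$, then $\operatorname{dist}(x,H)\le4\rho(x)$ for all $x$.*

*Proof.* (1) It suffices to consider those $h$ with $p_h\rho(h)^2\ge8z$. At least half the mass of such a cell lies outside $\bar B(h,\rho(h)/2)$. With $r_i=2^{i-1}\rho(h)$, some annulus $\{r_i<|x-h|\le2r_i\}$, $i\ge0$, therefore contains mass at least $2^{-i-2}p_h$ of the cell.

Cover this annulus by $O(1)$ balls of radius $r_i/2$. Adding the center of one of them lowers the risk on the cell by at least $cp_h\rho(h)^2$. These gains add up over cells, and their total is at most $2z|J|+zg$.

(2) Let $\bar h$ be the centroid of the cell of $h$, with $\bar h=h$ if $p_h=0$. Moving all centers to their centroids shows that $\sum_hp_h|h-\bar h|^2\le zg$. Sending the cell of $h$ to a point $h'$ costs
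$$p_h\big(|\bar h-h'|^2-|\bar h-h|^2\big)\le2p_h|h-h'|^2+p_h|h-\bar h|^2.$$
Summing over $J$ gives the claim.

(3) Call $h$ cheap if $p_h\operatorname{dist}(h,H\setminus\{h\})^2\le z/4$, and draw an arrow from each cheap point to a nearest other center. A graph of out-degree at most one is $3$-colorable. So some set $J$ of at least a third of the cheap points spans no arrow. By (2), deleting $J$ lowers the penalized risk by at least $z|J|/2-zg$, whence $|J|\le4g$.

By (1), for a large constant $C_0$, only $O(g)$ points have $p_h\rho(h)^2>C_0z$. Let $h$ be of neither kind. Then $\operatorname{dist}(h,H\setminus\{h\})^2>\rho(h)^2/(4C_0)$. If $p_h\rho(h)^2<z$, the ball $\bar B(h,\rho(h))$ is not contained in the cell of $h$. Another center then lies within $2\rho(h)$ of $h$, so $p_h\rho(h)^2>z/16$.

(4) Otherwise, adding $x$ would lower the risk on $\bar B(x,\rho(x))$ by at least $8z>z'$. ∎

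In particular, all points of $A^-$ and $A^+$ are regular. Let $W$ be the disjoint union of these two codebooks, and put
$$\delta(x,x')=\frac{|x-x'|}{\min(\rho(x),\rho(x'))},\qquad\tau=\frac\kappa2.$$
Call $a\in A^-$ and $a'\in A^+$ *twins* if $\delta(a,a')<\tau$. By regularity, each point has at most one twin. A point without a twin is *single*.

Give weight $\nu(w)=1$ to each single point, and weight $\delta(a,a')^2$ to each of two twins $a,a'$. Two elements of $W$ at the same location have weight zero. Finally, put
$$\mathcal E(H)=g(H)+\big||H|-k\big|.$$

**Lemma 3.2.** *Let $Z$ be finite and let $H_1,H_2\subset A^-\cup A^+\cup Z$ be codebooks. The elements of $W$ lying in exactly one of $H_1,H_2$ have total weight*
$$\lesssim|Z|+\frac{\mathcal E(H_1)+\mathcal E(H_2)}\sigma.$$

*Proof.* We first show that any codebook $H$ contains a codebook $H'$ with $|H'|\le k$ and $R(H')\le R(H)+O(z\mathcal E(H))$. Suppose $|H|>k$. For each $a\in A^-$, mark a nearest point of $H$, and then delete $|H|-k$ unmarked points. By Lemma 3.1(4) applied to $A^-$, each deleted $h$ is within $8\rho(h)$ of a marked point. Parts (1) and (2) give the bound.

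If $y$ realizes the minimum defining $g(H)$, it follows that
$$\min\Lambda_y\le R_k+yk\le R(H')+yk\le\min\Lambda_y+O(z\mathcal E(H)).$$
Hence $g(B)\lesssim\mathcal E(H)$ and $R(H')-R_k\lesssim z\mathcal E(H)$. Write $E=(\mathcal E(H_1)+\mathcal E(H_2))/\sigma$. Then $B$ has $O(E)$ irregular points, and (3.1) gives
$$\sum_{b\text{ regular}}\frac{\operatorname{dist}(b,H_1)^2+\operatorname{dist}(b,H_2)^2}{\rho(b)^2}\lesssim E.$$

So all but $O(E)$ points $b$ are regular and have nearest points $h_i(b)\in H_i$ at distance less than $\tau\rho(b)/4$, for $i=1,2$. On these points the maps $h_i$ are injective, and $\rho(h_i(b))\ge\rho(b)/2$. Match $h_1(b)$ with $h_2(b)$. This leaves $O(E)$ points of $H_1$ and $H_2$ unmatched. Each matched pair has $\delta<\tau$, and the values $\delta^2$ sum to $O(E)$.

Now let $w\in W$ have positive weight and lie in exactly one $H_i$. With $O(E+|Z|)$ exceptions, $w$ is matched to a different element of $W$. Distinct points of the same codebook $A^\pm$ have $\delta\ge\kappa$, so this element is the twin of $w$. Then $\nu(w)$ is the value $\delta^2$ of the matched pair, and the lemma follows. ∎

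**The case $d=1$.** We first recall why $R_j$ is convex in $j$ on the line, a known consequence of the Monge property (Aggarwal, Schieber and Tokuyama, 1994).

Take optimal codebooks $A,A'$ with $j-1$ and $j+1$ points, and list all their points in increasing order. Count $+1$ for a point of $A'$ and $-1$ for a point of $A$. When the running sum first reaches $2$, the last two entries are points $a<a'$ of $A'$. Cut the list between them. Let $H_1$ consist of the left part of $A'$ and the right part of $A$, and $H_2$ of the other two parts. Both have $j$ points.

For $x\le(a+a')/2$, we have $\operatorname{dist}(x,H_1)\le\operatorname{dist}(x,A')$ and $\operatorname{dist}(x,H_2)\le\operatorname{dist}(x,A)$. For larger $x$, the same holds with $H_1,H_2$ exchanged. Therefore
$$2R_j\le R(H_1)+R(H_2)\le R_{j-1}+R_{j+1}.$$

It follows that $z_j=R_j-R_{j+1}$. Take $m=1$, $j=k$, $A^-=A$ and $A^+=A'$. The last display gives $\mathcal E(H_i)\le\eta$. There are at least two single points, each in exactly one $H_i$. Lemma 3.2 yields $\sigma\lesssim\eta$, as required.

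**The case $d\ge2$.** Let $Z\subset\mathbb R^d$ be finite and $S\subset W$. Say that $(Z,S)$ *separates* two disjoint sets $U,U'\subset W$ if
$$\operatorname{dist}(x,Z)\le\max(|x-w|,|x-w'|)\quad\text{for all }x\in\mathbb R^d,\ w\in U\setminus S,\ w'\in U'\setminus S.\tag{3.2}$$
The *size* of $(Z,S)$ is $|Z|+\nu(S)$. The next lemma is proved in Appendix A.1.

**Lemma 3.3.** *The set $W$ can be ordered so that each initial segment $I$ is separated from $W\setminus I$ by a pair of size $\lesssim(1+\nu(I))^{1-1/d}$.*

For $U\subset W$, let $\mu(U)$ be the number of single points of $A^+$ in $U$ minus the number of single points of $A^-$ in $U$. Put
$$m'=\min(k-|A^-|,\,|A^+|-k)\ge m.$$
Since $\mu(W)=|A^+|-|A^-|\ge2m'$, the order splits $W$ into consecutive intervals $U_1,U_2,U_3$ with $\mu(U_1)=\mu(U_2)=m'$. Put $M=\nu(U_1\cup U_2)\ge2m'$. By Lemma 3.3, one pair $(Z,S)$ of size $O(M^{1-1/d})$ separates any two of the three intervals.

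Suppose that twins $a,a'\notin S$ lie in different intervals. Taking $x=a$ in (3.2) gives a point of $Z$ in the open ball $B(a,\tau\rho(a))$. These balls are disjoint for $a\in A^-$, so there are at most $|Z|$ such pairs. Add them to $S$, together with the twins of all points of $S$. The size $s$ of the enlarged pair is still $O(M^{1-1/d})$.

Let $G$ consist of $Z$, the points of $S\cap A^-$, and the single points of $S\cap A^+$. For $U\in\{U_1,U_2\}$, define
$$H^\pm(U)=G\cup\Big(\big((A^\pm\cap U)\cup(A^\mp\setminus U)\big)\setminus S\Big).$$
Each pair of twins contributes one point to each of these codebooks, so
$$|H^\pm(U)|=|A^\mp|\pm m'+O(s).\tag{3.3}$$

To bound their risks, let $q^\pm$ be NN quantizers with images $A^\pm$. Obtain $\tilde q$ from $q^+$ by replacing each non-single value in $S$ by its twin. Lemma 3.1(1) gives $p_a\rho(a)^2\lesssim z$ on $A^+$, and the points of $A^+$ are centroids. Hence $R(\tilde q)\le R(A^+)+O(zs)$. For every $x$, we claim that
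$$\operatorname{dist}(x,H^+(U))^2+\operatorname{dist}(x,H^-(U))^2\le|x-q^-(x)|^2+|x-\tilde q(x)|^2.$$
There are three cases.

- If $q^-(x)$ or $q^+(x)$ is in $S$, then one of $q^-(x),\tilde q(x)$ is in both codebooks and the other is in at least one.
- If neither is in $S$ and they are on the same side of $U$, each codebook contains one of them.
- Otherwise one codebook contains both, and (3.2) applies to the other.

Integrating and using (3.3), we obtain, for $y\in\{z,z'\}$,
$$\Lambda_y(H^+(U))+\Lambda_y(H^-(U))\le\Lambda_y(A^-)+\Lambda_y(A^+)+O(zs).$$
Since $A^+$ is $z$-optimal, $\Lambda_z(H^+(U))\le\Lambda_z(A^-)+O(zs)$. Passing to the price $z'$, at which $A^-$ is optimal, and using (3.3) gives $g(H^+(U))\lesssim s+\eta m'$. Exchanging the roles of the two prices gives the same bound for $H^-(U)$.

Choose the sign for which $|A^\mp|\pm m'=k$, and set $H_i=H^\pm(U_i)$. Then $\mathcal E(H_i)\lesssim s+\eta m'$. Every element of $U_1\cup U_2$ of positive weight outside $S\cup Z$ lies in exactly one $H_i$. By Lemma 3.2,
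$$M\lesssim\frac{M^{1-1/d}+\eta m'}\sigma.$$
As $M\ge2m'\ge2m$, we conclude that $\sigma\lesssim m^{-1/d}+\eta$. ∎

### 3.2 Proof of Corollary 2.2

Let $C$ be the constant of Theorem 2.1. Take $m=1$ if $d=1$, and $m=\lceil(2C/\sigma)^d\rceil$ otherwise. Each $k\in[K+m,K'-m]$ with $\sigma_k\ge\sigma$ satisfies $\log(z_{k-m}/z_{k+m-1})\ge\sigma/(2C)$. These logarithms sum to at most $2m\log(z_K/z_{K'-1})$, and at most $2m$ values of $k$ were left out. This proves (1).

In the unit ball, $z_1\le R_1\le1$, and a covering argument gives $R_j\lesssim j^{-2/d}$. A $z_K$-optimal codebook with at most $K$ points shows that $R_K\le R_j+jz_K$ for every $j$. Choose $j\lesssim R_K^{-d/2}$ with $R_j\le R_K/2$. Then $z_K\gtrsim R_K^{1+d/2}$, and (2) follows from (1) on $[1,K+1]$. ∎

### 3.3 Proof of Theorem 2.3

We build a finite measure, since normalization changes neither stability constants nor ratios of prices. For a set $Q$ of atoms, $\operatorname{cost}(Q)$ is its moment of inertia about its centroid $c(Q)$. For a partition $\pi$ of the atoms, put
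$$\operatorname{cost}(\pi)=\sum_{Q\in\pi}\operatorname{cost}(Q),\qquad\Lambda_y(\pi)=\operatorname{cost}(\pi)+y|\pi|.$$

We choose $\omega$ small, then $D$ large, then $\varepsilon$ small, all depending only on $d$. Until $\varepsilon$ is fixed, implicit constants do not depend on it. Assume $d\ge2$; the line is treated at the end.

**Step 1: a switch.** Let $\theta,\theta'$ be orthonormal, $\ell=10d$ and $\ell'=(\ell^2+1/2)^{1/2}$. A *switch* consists of unit masses at $a_\pm=\pm\theta'$ and $a_0=-(\ell+\ell')\theta$, and a mass $\omega$ at $b=-\ell\theta$. Its two *states* are the following partitions:
$$\text{state }0:\ \{a_+,a_-,b\},\{a_0\},\quad\text{of cost }2+\frac{2\omega\ell^2}{2+\omega};$$
$$\text{state }1:\ \{a_+\},\{a_-\},\{a_0,b\},\quad\text{of cost }\frac{\omega\ell'^2}{1+\omega}.$$
Let $\zeta=2+O(\omega)$ be the difference of these costs.

For small $\omega$, the states are the only minimizers of $\Lambda_\zeta$. Indeed, their penalized cost tends to $6$ as $\omega\to0$. Isolating $b$, or joining $a_0$ to $a_+$ or $a_-$, gives a limit of at least $8$. Any other partition differs from a state only in the placement of $b$, and is worse at first order in $\omega$ because $\ell^2<\ell'^2<\ell^2+1$.

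Let $\xi$ be a unit vector with $\langle\xi,\theta\rangle=d^{-1/2}$ and $\langle\xi,\theta'\rangle\ne0$. The maximum of $\langle\xi,\cdot\rangle$ over the centroids of a state is negative in state $0$ and positive in state $1$. The maximum of $\langle-\xi,\cdot\rangle$ is attained by the cluster of $a_0$, and is larger in state $0$. All four maximizers are unique. So, for large $t$:

> $(\ast)$ The point $t\xi$ is strictly closer to the set of centroids of state $1$, and $-t\xi$ to that of state $0$. In each state, the nearest centroid is unique.

**Step 2: an ordered array.** Define the *snake order* on $\{1,\dots,L\}^d$ recursively, starting from the usual order in dimension one. Visit the layers $v_d=1,\dots,L$ in turn, using the snake order on odd layers and its reverse on even layers.

Orient each grid edge toward its later endpoint. At a vertex $v$, the edges parallel to the $i$-th basis vector $\mathbf e_i$ point along $s_i(v)\mathbf e_i$, where
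$$s_i(v)=(-1)^{\sum_{j>i}(v_j-1)}.$$
Thus each grid line is a directed path, and each unit square contains a directed path through its four vertices. Consequently, any two vertices in the closed neighborhood of $v$ are joined by a directed path of length at most $3$.

For a configuration $x$ of zeros and ones, an edge $u\to v$ is *violated* if $x_u=0$ and $x_v=1$. Let $\mathcal V(x)$ count violated edges. The next lemma is proved in Appendix A.2.

**Lemma 3.4.** *Every configuration $x$ on $\{1,\dots,L\}^d$ is within Hamming distance $O(L\,\mathcal V(x))$ of the indicator of an initial segment.*

Place $L$ copies of this cube in a row in $\mathbb Z^d$, with one empty layer between consecutive copies. Concatenate their orders. There are $N=L^{d+1}$ vertices, and $x^j$ will denote the indicator of the first $j$.

At $Dv$, put a switch with $\theta=s(v)/\sqrt d$, and with $\theta'$ proportional to $(s_1(v),\dots,s_{d-1}(v),-(d-1)s_d(v))$. Multiply its masses by a factor $t_v\in[1/2,2]$, to be chosen below.

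On each edge $e=(u\to v)$, put an atom of mass $\varepsilon$, called a *link*, at a point $p_e=Du+t(v-u)$. Let $\alpha_i$ and $\beta_i$ be its distances to the sets of centroids of $u$ and $v$ in state $i$. By $(\ast)$, $\alpha_1<\alpha_0$ and $\beta_0<\beta_1$ for $D/3\le t\le2D/3$. In this range the $\alpha_i$ increase strictly with $t$ and the $\beta_i$ decrease strictly.

Choose $t=D/2+O(1)$ close to the solution of $\alpha_0=\beta_1$, so that the four distances are distinct and
$$J_e:=\min(\alpha_0,\beta_1)^2-\max(\alpha_1,\beta_0)^2>0.$$
We let $t$ depend only on $(v-u,s(u),s(v))$, which takes finitely many values.

When the switches are in states $x$, the squared distance from $p_e$ to the nearest centroid is
$$\varphi_e(x)=\min(\alpha_{x_u},\beta_{x_v})^2=J_e(1-x_u)x_v+\text{an affine function of }(x_u,x_v).\tag{3.4}$$
It is at most $D^2/2$. All other centroids are farther from $p_e$ by at least a constant $2\delta_0>0$.

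Let $\pi(x)$ be the partition in which the switches are in states $x$ and each link joins the cluster of that nearest centroid. Then
$$|\pi(x)|=2N+\sum_vx_v,\qquad|\pi(x)\triangle\pi(x')|\lesssim|x-x'|_1,\tag{3.5}$$
where partitions are viewed as sets of clusters.

**Step 3: tuning the masses.** Adding $n$ links to a cluster of mass $m$ and centroid $c$ raises its cost by
$$\varepsilon\sum_e|p_e-c|^2-\frac{\varepsilon^2}{m+n\varepsilon}\Big|\sum_e(p_e-c)\Big|^2.$$
Therefore
$$\operatorname{cost}(\pi(x))=\text{const}-\zeta\sum_vt_vx_v+\varepsilon\sum_e\varphi_e(x)+\varepsilon^2\sum_vf_v(x),$$
where $f_v=O(1)$ is continuous in $t_v$ and depends on $x$ only in the closed neighborhood of $v$.

The indicators of the initial segments of this neighborhood are affinely independent. On them, $f_v$ agrees with an affine function whose coefficients are $O(1)$ and continuous in $t_v$. If $x$ does not restrict to such an indicator, one of the short directed paths of Step 2 contains a violated edge. Together with (3.4), this gives
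$$\operatorname{cost}(\pi(x))=\text{const}-\sum_v(\zeta t_v-\varepsilon h_v)x_v+\varepsilon\Phi(x),$$
where the $h_v=O(1)$ are continuous functions of $(t_u)_u$, and
$$\Phi(x)=\sum_{e\text{ violated}}J_e+O(\varepsilon\mathcal V(x)).$$
For small $\varepsilon$, we have $c\mathcal V\le\Phi\le C\mathcal V$.

Put $y_v=\zeta-\varepsilon i/L$ for $v$ in the $i$-th cube. The map $(t_v)\mapsto((y_v+\varepsilon h_v)/\zeta)$ sends $[1/2,2]^N$ continuously into itself. By Brouwer's theorem it has a fixed point. For this choice, $t_v=1+O(\varepsilon)$ and
$$\operatorname{cost}(\pi(x))=\text{const}-\sum_vy_vx_v+\varepsilon\Phi(x).\tag{3.6}$$

**Step 4: arbitrary partitions.**

**Lemma 3.5.** *Let $\varepsilon$ be small and $y\in[\zeta-\varepsilon,\zeta]$. For every partition $\pi$ there is an $x$ with*
$$\Lambda_y(\pi)-\Lambda_y(\pi(x))\gtrsim\varepsilon\,|\pi\triangle\pi(x)|.$$

*Proof.* Write $Q^\circ$ for a cluster $Q$ deprived of its links, and $\pi^\circ$ for the resulting partition of the switch atoms. A switch is *good* if the clusters of one of its states belong to $\pi^\circ$. Let $x_v$ be that state, and put $x_v=0$ for the $n_b$ remaining switches.

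If a cluster of $\pi^\circ$ meets $j\ge2$ switches, split it accordingly. The pieces have masses at least $\omega/2$ and centroids at least $D/2$ apart. So $\Lambda_y$ drops by at least $(j-1)(\omega D^2/32-y)\ge j$, for large $D$.

After these splits, each switch is partitioned separately. Its two states have penalized costs within $O(\varepsilon)$ of each other, and its other partitions are worse by a positive constant. A switch that is not good either took part in a split or is not in a state. Hence
$$\Lambda_y(\pi^\circ)\ge\Lambda_y(\pi(x)^\circ)+cn_b.$$

Let $m_Q$ be the mass of $Q^\circ$ and $\Delta_Q=|c(Q)-c(Q^\circ)|$, both taken as zero if $Q^\circ$ is empty. Define
$$r(Q)=\operatorname{cost}(Q)-\operatorname{cost}(Q^\circ)-\varepsilon\sum_{e\in Q}\varphi_e(x)=m_Q\Delta_Q^2+\varepsilon\sum_{e\in Q}\big(|p_e-c(Q)|^2-\varphi_e(x)\big).$$
We have $r(Q)\le0$ for $Q\in\pi(x)$. If $n_0$ clusters of $\pi$ contain only links, it follows that
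$$\Lambda_y(\pi)-\Lambda_y(\pi(x))\ge cn_b+yn_0+\sum_{Q\in\pi\setminus\pi(x)}r(Q).\tag{3.7}$$

A link is *misplaced* if its clusters in $\pi$ and $\pi(x)$ do not contain the same switch atoms. Let $n(Q)$ count the misplaced links in $Q$, and let $n_1$ be their total number. Only $O(1)$ links lie within distance $D$ of any point, so every $Q$ satisfies
$$r(Q)\ge m_Q\Delta_Q^2+c\varepsilon n(Q)-C\varepsilon.\tag{3.8}$$

Call $Q$ *sound* if $Q^\circ$ is a cluster of a good switch and $\Delta_Q\le\delta_0$. In a sound cluster, a misplaced link contributes at least $\varepsilon\delta_0^2$ to $r(Q)$. The at most $2d$ other links contribute at least $-C\varepsilon\Delta_Q$. As $m_Q\ge1/2$, sound clusters satisfy
$$r(Q)\ge c\varepsilon n(Q)-C\varepsilon^2.\tag{3.9}$$

Let $n_2$ count the clusters of good switches with $\Delta_Q>\delta_0$. Each has $m_Q\Delta_Q^2\ge\delta_0^2/2$. Put $n'=n_b+n_0+n_2$. At most $4n'$ clusters are unsound. A sound cluster outside $\pi(x)$ differs from its counterpart in $\pi(x)$ by a misplaced link. Therefore
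$$|\pi\setminus\pi(x)|\le4n'+2n_1,\qquad|\pi(x)\setminus\pi|\le3n_b+|\pi\setminus\pi(x)|.$$
By (3.8) and (3.9), the right side of (3.7) is at least
$$cn'+c\varepsilon n_1-C\varepsilon n'-C\varepsilon^2(n'+n_1).$$
For small $\varepsilon$ this is $\gtrsim\varepsilon(n'+n_1)$, which proves the lemma. ∎

**Step 5: conclusion.** Fix $\varepsilon$. Let $k=2N+j$ with $0\le j\le N$, and put $\pi_k=\pi(x^j)$. Choose a cube $i$ with $(i-1)N/L\le j\le iN/L$, and put $y=\zeta-\varepsilon i/L\ge1$. By (3.6),
$$\Lambda_y(\pi(x))-\Lambda_y(\pi_k)\gtrsim\frac1L\,\#\{v\text{ outside cube }i:x_v\ne x^j_v\}+\mathcal V(x).$$
By Lemma 3.4, the right side is $\gtrsim|x-x^{j'}|_1/L$ for some $j'$. With Lemma 3.5 and (3.5), every partition $\pi$ therefore satisfies
$$\Lambda_y(\pi)-\Lambda_y(\pi_k)\gtrsim\frac1L|\pi\triangle\pi(x^{j'})|\quad\text{for some }j'.$$
In particular, $\pi_k$ minimizes $\Lambda_y$, so $R_k=\bar R_k=\operatorname{cost}(\pi_k)$. By (3.6), the prices $z_{2N},\dots,z_{3N-1}$ are the numbers $y_v$, which have the stated form.

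If $|\pi|\le k$, then $|j-j'|\le k-|\pi|+|\pi\triangle\pi(x^{j'})|$. Using (3.5) once more, we obtain
$$\operatorname{cost}(\pi)-R_k\gtrsim(k-|\pi|)+\frac1L|\pi\triangle\pi_k|.\tag{3.10}$$

Let $q^\star$ send each atom to the centroid of its cluster in $\pi_k$. Let $q$ have at most $k$ values, with fibers $\pi$. On a cluster common to $\pi$ and $\pi_k$, the contributions to $\mathbf F(q^\star,q)^2$ and to $R(q)-R_k$ are equal. Elsewhere, use $|q-q^\star|^2\le2|x-q|^2+2|x-q^\star|^2$. This gives
$$\mathbf F(q^\star,q)^2\le2(R(q)-R_k)+4\sum_{Q\in\pi_k\setminus\pi}\operatorname{cost}(Q).$$
Each cluster of $\pi_k$ has cost $O(1)$, and $\operatorname{cost}(\pi)\le R(q)$. By (3.10), the right side is $O(L)(R(q)-R_k)$.

For $d=1$, let a switch consist of unit masses at $-1,1,10$. State $0$ joins $-1$ and $1$, state $1$ consists of singletons, and $\zeta=2$. Replace each cube by a single vertex. Then $N=L$, there are no links, and Steps 3 to 5 apply unchanged. ∎

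### 3.4 Proof of Theorem 2.4

For $n\ge n_0$, with $n_0$ large, put $L_n=2^{4^n}$, $N_n=L_n^\gamma$ and $u_n=L_n^{-\gamma-3}$. Note that $u_{n+1}=u_n^4$. Take the measure of Section 3.3 with $L=L_n$, dilate it by $u_n^2$, translate one atom to $u_n\mathbf e_1$, and give it total mass $2^{-n}$. Call the result $P_n$.

Its atoms have masses $\gtrsim L_n^{-\gamma-1}$ and mutual distances $\gtrsim u_n^2$. Its diameter is $O(L_n^2u_n^2)=o(u_n)$. Up to normalization, our distribution is $P=\sum_nP_n$.

Fix a large $n$ and $k\in[2N_n,3N_n]$. The measures before $P_n$ have $r_n=o(N_n)$ atoms. The tail $T=\sum_{i>n}P_i$ has mass $2^{-n}$ and diameter $O(u_n^4)$; let $t$ be its centroid. The $r_n$ earlier atoms and the supports of $P_n$ and $T$ are at mutual distances at least $u_n/2$.

Let $q^\star$ fix the earlier atoms, send the support of $T$ to $t$, and be the optimal $k$-points quantizer on $P_n$. Then $R(q^\star)\lesssim u_n^4$. We claim that every $q$ with at most $k+r_n+1$ values satisfies
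$$\mathbf F(q^\star,q)^2\lesssim L_n\,(R(q)-R(q^\star)).\tag{3.11}$$

If $R(q)\ge2R(q^\star)$, this follows from $\mathbf F^2\le2R(q)+2R(q^\star)$. Otherwise $R(q)\lesssim u_n^4$. Then $q$ moves every atom of $P_i$, $i\le n$, by $o(u_n)$, and its value $t'$ nearest to $t$ satisfies $|t-t'|=o(u_n)$. So $q$ takes at most $k$ values on $P_n$, and Theorem 2.3 gives (3.11) for the contribution of $P_n$. On the earlier atoms, the contributions to $\mathbf F^2$ and to the excess risk are equal.

Put $F_T^2=\int|q-t|^2\,dT$. The contribution of $T$ to the excess risk is
$$F_T^2-2\int\langle x-t,q-t\rangle\,dT=F_T^2-2\int_{\{q\ne t'\}}\langle x-t,q-t'\rangle\,dT.$$

- Suppose that $t'$ is the only value of $q$ within $u_n/8$ of $t$. In the last integral, $|q-t'|\le2|q-t|$ and $|x-t|\le|q-t|/8$. The contribution is therefore at least $F_T^2/2$.
- Otherwise, the left side is at least $F_T^2/2-O(u_n^8)$, and $q$ takes at most $k-1$ values on $P_n$. By (3.10), the excess risk on $P_n$ is $\gtrsim u_n^4L_n^{-\gamma-1}$. Half of it absorbs the error $O(u_n^8)$.

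This proves (3.11), and with it the optimality of $q^\star$. Hence $\underline\sigma_{k'}\ge c/L_n\ge c(k')^{-1/\gamma}$ for the $N_n+1$ values $k'=k+r_n+1$. All of them are at most $(3+o(1))N_n$, which gives upper density at least $1/3$.

Finally, for large $k$, let $n$ be least with $N_n\ge k$, so that $L_n\le k^4$. Since $P_n$ has more than $k$ atoms, two of them share a center. Thus $R_k\gtrsim u_n^4L_n^{-\gamma-1}\ge k^{-C}$, and $P$ has polynomial risk. ∎

## A Technical results

### A.1 Proof of Lemma 3.3

We start with a weighted version of the Voronoi separator theorem of Bhattiprolu and Har-Peled (2016), whose random sphere argument we follow.

**Lemma A.1.** *Let $d\ge2$, $V\subset W$ and $2\le M\le\nu(V)$. Some $U\subset V$ with $M\le\nu(U)\le C_1M$ is separated from $V\setminus U$ by a pair of size $O(M^{1-1/d})$. Here $C_1\ge1$ depends only on $d$.*

*Proof.* Restrict $\nu$ to $V$. No location carries weight more than $1$. After a similarity, we may therefore assume that $\bar B(0,1)$ is a smallest closed ball of weight at least $M$. Covering by smaller balls gives $\nu(\bar B(0,5))\le C_1M$.

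Let $r(x)$ be the least radius with $\nu(\bar B(x,r(x)))\ge2$. This function is positive, $1$-Lipschitz, and at most $3$ on $\bar B(0,2)$. Choose a maximal family of disjoint balls $B(x_i,r_i/9)$, with $x_i\in\bar B(0,2)$ and $r_i=r(x_i)$. The family is finite, and the balls $\bar B(x_i,r_i/4)$ cover $\bar B(0,2)$.

For $t\le4$, the balls $\bar B(x_i,r_i)$ with $t/2<r_i\le t$ have bounded overlap and lie in $\bar B(0,5)$. Comparing weights and volumes shows that there are $O(\min(M,t^{-d}))$ of them.

Draw $\varrho$ uniformly from $[1,2]$, and let $\mathcal I$ index the balls $\bar B(x_i,r_i/4)$ that meet the sphere $\{|x|=\varrho\}$. Then
$$\mathbf E|\mathcal I|\lesssim\sum_{t\le4\text{ dyadic}}t\min(M,t^{-d})\lesssim M^{1-1/d}.$$
Fix $\varrho$ achieving this bound, and set
$$U=V\cap\bar B(0,\varrho),\qquad Z=\{x_i:i\in\mathcal I\},\qquad S=V\cap\bigcup_{i\in\mathcal I}\bar B(x_i,r_i/2).$$
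The pair $(Z,S)$ has size at most $3|\mathcal I|$.

To check (3.2), note that the broken line from $w$ through $x$ to $w'$ meets the sphere at some point $y$. Say $y\in[x,w]$; the other case is identical. Some $i\in\mathcal I$ has $|y-x_i|\le r_i/4$. Since $w\notin S$, we have $|y-w|\ge r_i/4$. Hence
$$|x-x_i|\le|x-y|+|y-w|=|x-w|.\qquad∎$$

Separating pairs can be combined by taking unions, and their sizes are subadditive.

We first order any $V\subset W$ so that every initial segment is separated from the rest of $V$ with size $\lesssim(1+\nu(V))^{1-1/d}$. If $\nu(V)\le4C_1$, any order will do, with $S=V$. Otherwise, apply Lemma A.1 with $M=\nu(V)/(2C_1)$, order both parts recursively, and concatenate. An initial segment needs one separating pair at each depth. Weights shrink by a factor $1-1/(2C_1)$ or better at each depth, so the sizes are bounded by a geometric series.

Now remove sets $V_1,V_2,\dots$ successively from $W$, obtaining $V_j$ from Lemma A.1 with $M=2^j$. When the remaining weight is less than $2^j$, let $V_j$ be the remainder. Order each $V_j$ as above and concatenate.

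An initial segment ending in $V_j$ has weight at least $2^j-2$. It is separated from its complement with size $\lesssim\sum_{i\le j}2^{i(1-1/d)}\lesssim2^{j(1-1/d)}$. This proves Lemma 3.3. ∎

### A.2 Proof of Lemma 3.4

We use induction on $d$. The statement for the reversed order follows by exchanging zeros and ones. For $d=1$, a configuration without violations is an initial segment, and all distances are at most $L$.

Let $d\ge2$, $n=L^{d-1}$ and $\mathcal V=\mathcal V(x)$. We may assume $\mathcal V<n/4$, since all distances are at most $nL$. Let $n_h$ be the number of ones in layer $h$, and let $I_h$ be the initial segment of that layer of size $n_h$. By induction, the distances from the layers to the $I_h$ sum to $O(L\mathcal V)$; prescribing the size loses at most a factor $2$.

Consecutive layers have opposite orders, so $|I_{h+1}\setminus I_h|=\min(n_{h+1},n-n_h)$ when the layers are identified. Counting violated vertical edges gives
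$$\sum_{h<L}\min(n_{h+1},n-n_h)\lesssim L\mathcal V.\tag{A.1}$$

A column with a zero below a one contains a violated edge. Thus $n_{h'}\le n_h+\mathcal V$ for $h<h'$. Let $h_*$ be the last layer with $n_h\ge n/2$, or $0$ if there is none. Then $n_h\ge n/4$ for $h\le h_*$, and $n-n_h\ge n/2$ for $h>h_*$.

The $h$-th term of (A.1) is therefore at least $(n-n_h)/4$ for $h<h_*$, and at least $n_{h+1}/2$ for $h>h_*$. The term $h=h_*$, if present, equals $n-n_{h_*}$ or $n_{h_*+1}$. So for some layer $h_0\in\{h_*,h_*+1\}$, there are $O(L\mathcal V)$ zeros below it and ones above it. Changing these, and replacing layer $h_0$ by $I_{h_0}$, produces an initial segment. ∎

## References

Aggarwal, A., Schieber, B. and Tokuyama, T. (1994). Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications. *Discrete Comput. Geom.* 12.

Bandyapadhyay, S. and Varadarajan, K. (2016). On variants of $k$-means clustering. *Symposium on Computational Geometry*.

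Bhattacharyya, C., Kannan, R. and Kumar, A. (2020). Algorithms for finding $k$ in $k$-means. arXiv:2012.04388.

Bhattiprolu, V. and Har-Peled, S. (2016). Separating a Voronoi diagram via local search. *Symposium on Computational Geometry*. arXiv:1401.0174.

Cohen-Addad, V., Klein, P. and Mathieu, C. (2019). Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics. *SIAM J. Comput.* 48.

Friggstad, Z., Rezapour, M. and Salavatipour, M. (2019). Local search yields a PTAS for $k$-means in doubling metrics. *SIAM J. Comput.* 48.

Graf, S. and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions*. Springer.

Kulis, B. and Jordan, M. (2012). Revisiting $k$-means: new algorithms via Bayesian nonparametrics. *International Conference on Machine Learning*.

Le Gouic, T. and Paris, Q. (2018). A notion of stability for $k$-means clustering. *Electron. J. Stat.* 12, 4239–4263. Statements are quoted from arXiv:1801.09419.

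Levrard, C. (2015). Nonasymptotic bounds for vector quantization in Hilbert spaces. *Ann. Statist.* 43.

Li, R. and Cao, J. (2026). The condition-number principle for prototype clustering. arXiv:2604.07744.

Meilă, M. and Zhang, H. (2021). Distribution free optimality intervals for clustering. arXiv:2107.14442.

Mettu, R. and Plaxton, C. (2003). The online median problem. *SIAM J. Comput.* 32.

Ostrovsky, R., Rabani, Y., Schulman, L. and Swamy, C. (2012). The effectiveness of Lloyd-type methods for the $k$-means problem. *J. ACM* 59.
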